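# Emulating High-Order Mechanisms with Pairwise Networks of Noisy Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise interactions can produce synergy, and in weakly coupled symmetric linear networks this requires frustration. Much less is known about what they can produce without linearity and detailed balance. We answer this question for $N$ phase variables with additive white noise. Fix any interaction matrix, and let each unit have a freely chosen smooth intrinsic drift and output function. We prove that these networks, with no hidden units or external inputs, approximate a given smooth dynamics if and only if the target drift of each unit depends only on that unit and those upstream of it. Trajectories converge in mean square, and joint densities at fixed sampling times converge uniformly. Thus a strongly connected network emulates interactions of every order, whatever its signs, and a one-way chain approximates every smooth positive stationary density. The construction uses large, rapidly oscillating functions, and it must dissipate. For every non-pairwise target, the least entropy production rate of a general pairwise model with squared error at most $\delta$, in the stationary density and in forecasts, is of exact order $1/\delta$ as $\delta\to0$.

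---

*Introduction.*—A system has a high-order *mechanism* if its equations contain terms that couple three or more units. It has high-order *behaviour* if its statistics contain dependencies beyond pairs [1, 2]. Since behaviour is what experiments record, synergy has been proposed as a signature of group mechanisms [3]. The value of any such signature depends on what pairwise mechanisms can do alone.

Under detailed balance they are tightly constrained. The logarithm of the stationary density is a sum of pair terms, which can be tested by maximum-entropy methods [4]. Synergy still occurs, for instance in a frustrated spin triangle [5]. Caprioglio, Mediano and Berthouze [6] asked for the minimal conditions under which it does. They proved that weakly coupled symmetric Ornstein–Uhlenbeck (OU) processes need antibalanced motifs to be synergy-dominated, and found the same pattern numerically in Ising and oscillator networks. Out of equilibrium, pairwise dynamics can have stationary laws that are not pairwise [2]. Here we determine how far this goes.

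Several routes from pairwise to high-order dynamics are known. Particular group terms emerge from normal forms and phase reduction [7, 8], or from the elimination of fast variables [9]. Particular high-order trajectories can be fitted by pairwise models [10]. General emulation results use auxiliary units [11, 12], or allow each unit an unrestricted function of all its neighbours [13]. Closest to our work, Michalowsky, Gharesifard and Ebenbauer [14] create effective links along directed paths in deterministic optimisation algorithms. They use Lie-bracket approximations [15], which require the agents to be driven by coordinated time-dependent inputs.

We use no such resource. The noise of each unit, seen through a rapidly oscillating function, serves as a carrier signal. Our tools are homogenisation correctors [16], a change of variables of Zvonkin type [17], and the rocked Brownian ratchet [18]. We add oscillations at successively finer scales, as in Nash's construction [19].

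In this letter, we characterise exactly the smooth dynamics that a network of noisy phases with a prescribed interaction matrix and free node functions can emulate. Only reachability in the network matters. We deduce that such networks need no frustrated motif, or even a cycle, for arbitrarily strong synergy. We then show that bounded dissipation restores the link from behaviour to mechanism, and find the order of the dissipation that general pairwise models need to break it.

*Notation and preliminaries.*—Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and densities refer to the uniform probability measure. A *drift* is a smooth map $b:\mathbb T^N\to\mathbb R^N$. It defines a process $\mathbf X^b$ by
$$d\mathbf X=b(\mathbf X)\,dt+\sqrt2\,d\mathcal W,\tag{1}$$
where $\mathcal W$ is a standard Wiener process in $\mathbb R^N$. The generator is $L_b=\Delta+b\cdot\nabla$. The stationary density $\rho_b$ and the transition densities $p^b_t$ are smooth and positive.

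A drift is *pairwise* if $b_i=\sum_j f_{ij}(x_i,x_j)$. Our main theorem concerns a much smaller class. Given a real matrix $A$ with zero diagonal, let $\mathcal N_A$ be the linear space of drifts
$$b_i(x)=f_i(x_i)+\sum_j A_{ij}\,g_j(x_j),\tag{2}$$
with $f_i,g_j$ smooth. Each unit broadcasts one output and adds its inputs linearly. On the real line, $f_i=-x_i$ and $g_j=x_j$ give the OU model of Ref. [6].

Write $j\to i$ if $A_{ij}\ne0$. Let $\mathrm{an}(i)$ consist of $i$ and all units with a directed path to $i$. The network is *strongly connected* if each $\mathrm{an}(i)$ contains every unit.

A sequence of drifts $b^n$ *emulates* a drift $B$ if both of the following hold.

1. When the processes share their noise and their starting point $x$, and are lifted to $\mathbb R^N$,
$$\sup_x\,\mathbb E\sup_{t\le T}|\mathbf X^{b^n}_t-\mathbf X^B_t|^2\to0\quad\text{for every }T.$$
2. For all $m\ge0$ and $t_0<\dots<t_m$, the stationary joint density of $(\mathbf X_{t_0},\dots,\mathbf X_{t_m})$ under $b^n$ converges uniformly to that under $B$.

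By the second property, the entropy of every marginal converges. Hence so do transfer entropies at fixed lags and the O-information [20],
$$\Omega(\mathbf X)=\sum_i TC(\mathbf X_{-i})-(N-2)\,TC(\mathbf X).\tag{3}$$
Here $TC(\mathbf X)=\sum_iH(X_i)-H(\mathbf X)$, and $\mathbf X_{-i}$ omits unit $i$. A system is *synergy-dominated* if $\Omega<0$.

*Dynamical behaviours.*—Two very different drifts can generate almost the same process if a small change of coordinates relates them. To quantify this, fix the Hölder exponent $\alpha=1/6$ and set
$$d(b,B)=\inf_\xi\Big\{\|\xi\|_{C^{1,\alpha}}+\|b+L_b\xi-B\|_{C^\alpha}\Big\}.\tag{4}$$
The infimum runs over smooth *correctors* $\xi:\mathbb T^N\to\mathbb R^N$. By Itô's formula, $b+L_b\xi$ is the drift of $\mathbf X+\xi(\mathbf X)$.

*Proposition 1*—Suppose $d(b^n,B)\to0$. Then (a) $\limsup_n d(b^n,B')\le d(B,B')$ for every drift $B'$, and (b) the sequence $b^n$ emulates $B$.

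Full proofs are in the Supplemental Material (SM). Part (a) lets us compose approximations. We need just two elementary ones, in which $e_v$ denotes a coordinate vector.

*Proposition 2*—Let $c$ be any drift, and let $U,V$ be smooth functions on $\mathbb T^N$. In each case below, $d(b^n,B)\to0$ as the integer $n\to\infty$.

(a) *Relay.* For $v\ne w$,
$$b^n=c+n^{1/2}\big[U\cos(nx_v)\,e_v+2\sin(nx_v)\,e_w\big],\qquad B=c+U e_w.\tag{5}$$

(b) *Rectifier.* For $j\ne v$ and any $z\in\mathbb R^N$ with $z_j=0$ and $z_v=1$,
$$\begin{aligned}b^n&=c+n^{4/5}\big[U\cos(nx_j)\,z+(\cos nx_v+V\cos 2nx_v)\,e_v\big],\\ B&=c+\big[\tfrac{3}{160}U^2V+Q(V)\big]e_v,\end{aligned}\tag{6}$$
where $Q$ is a fixed polynomial.

In the relay, unit $v$ encodes $U$ as a ripple of amplitude $n^{-1/2}$ in its own density, and unit $w$ amplifies the ripple into a drift. In the rectifier, the noise of unit $j$ rocks an asymmetric potential felt by unit $v$. The two inputs are added, but the resulting current contains their product. Other units that receive the same signal through $z$ are unaffected in the limit.

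*Theorem 1*—Let $A$ be any real matrix with zero diagonal. A drift $B$ is emulated by a sequence in $\mathcal N_A$ if and only if each $B_i$ depends only on the coordinates in $\mathrm{an}(i)$. In particular, every drift can be emulated if and only if the network is strongly connected.

For sufficiency, relays carry functions along directed paths and rectifiers multiply the functions that arrive at a unit. Sums of such products are dense. Necessity holds because the units in $\mathrm{an}(i)$ evolve autonomously.

Theorem 1 limits what can be inferred from data. Fix a strongly connected $A$ and finitely many sampling times. Suppose a test on the stationary samples rejects every model in $\mathcal N_A$ with probability at most $\eta$. By convergence of the joint densities, it rejects *every* model of the form (1) with probability at most $\eta$. Without further assumptions on $f_i$ and $g_j$, no statistic of these samples can certify a high-order mechanism.

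*Static behaviours.*—If only the stationary state is observed, feedback is unnecessary.

*Theorem 2*—Suppose the units can be labelled so that $i\in\mathrm{an}(i+1)$ for all $i<N$. Then every smooth positive density $\rho$ on $\mathbb T^N$ is a uniform limit of stationary densities of drifts in $\mathcal N_A$.

By Theorem 1, it suffices to find a drift with stationary density $\rho$ in which $B_i$ depends only on $x_1,\dots,x_i$. Let $\rho_i$ be the marginal of these coordinates. Assume that $B_1,\dots,B_{i-1}$ make $\rho_{i-1}$ stationary, and put
$$r_i=\sum_{j\le i}\partial_j^2\rho_i-\sum_{j<i}\partial_j(B_j\rho_i).$$
The integral of $r_i$ over $x_i$ vanishes by the stationary equation for $\rho_{i-1}$, or trivially if $i=1$. Hence $r_i=\partial_iJ_i$ for a smooth periodic function $J_i(x_1,\dots,x_i)$. The choice $B_i=J_i/\rho_i$ makes $\rho_i$ stationary, and induction completes the proof.

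For example, let $N\ge3$, let $h$ be a nonconstant smooth positive density on $\mathbb T$, and take
$$\rho(x)=h(x_1+\dots+x_N).\tag{7}$$
Any $N-1$ units are independent, so $\Omega=-(N-2)\int h\log h$. This is unbounded below as $h$ concentrates. Theorem 2 approximates all these states on the chain $1\to2\to\dots\to N$ with unit weights. The chain has no cycle, so it is balanced whatever the signs of the derivatives $g_j'$. The necessity of antibalanced motifs [6] therefore does not extend to nonlinear, nonreciprocal networks.

*Thermodynamic cost.*—The stationary entropy production rate of Eq. (1) is [21]
$$\sigma(b)=\int\rho_b\,|b-\nabla\log\rho_b|^2.\tag{8}$$
It vanishes exactly under detailed balance. Let $R_b=(1-L_b)^{-1}$, so that $R_bf(x)$ is the forecast of an observable $f$ at an exponentially distributed time, starting from $x$. We measure the squared error of a model $b$ for a target $B$ by
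$$\mathcal E(b,B)=\int\frac{(\rho_b-\rho_B)^2}{\rho_b}+\sup_{\|\nabla f\|_\infty\le1}\int\rho_b\,(R_bf-R_Bf)^2,\tag{9}$$
with $f$ smooth. This tends to zero along any emulating sequence. Hats will denote Fourier coefficients.

*Theorem 3*—For every drift $B$, unit $j$ and $k\in\mathbb Z^N$, there is a constant $C$ such that every drift $b$ with $\mathcal E(b,B)\le1$ satisfies
$$|\hat b_j(k)-\hat B_j(k)|^2\le C\,\mathcal E(b,B)\,[1+\sigma(b)].\tag{10}$$

The constant does not depend on the size or regularity of $b$. A bound on dissipation alone therefore makes every Fourier coefficient of the mechanism stably identifiable from behaviour. The proof compares the two resolvent equations and controls their currents by the Cauchy–Schwarz bound familiar from stochastic thermodynamics [22]. The resulting trade-off is sharp.

*Theorem 4*—Let $B$ be a drift that is not pairwise. There are $c,C,\delta_0>0$, depending on $B$, such that for $0<\delta\le\delta_0$,
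$$\frac c\delta\ \le\ \inf\big\{\sigma(b):b\text{ pairwise},\ \mathcal E(b,B)\le\delta\big\}\ \le\ \frac C\delta.\tag{11}$$
If $\rho_B$ has the form (7), the same holds when only the first term of Eq. (9) is retained.

The main lower bound follows from Theorem 3. For the upper bound, each unit devotes a fraction $\delta$ of its circle to narrow potential wells. Their depths are sums of pair terms, so their occupancies are products over all units. A neighbour converts these occupancies into a drift through a force of size $1/\delta$. The exponent in Eq. (11) is therefore the same for every interaction order.

*Conclusion.*—For noisy phases with unrestricted smooth node functions, reachability determines which dynamics a pairwise network can emulate. Neither the signs of the couplings nor their pairwise form imposes any further restriction. Dissipation does: by Theorem 4, entropy production diverges along every pairwise emulation of a high-order mechanism. An independent bound on dissipation thus gives statistical signatures mechanistic meaning.

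The functions in Theorem 1 grow and oscillate without bound, and the sampling times are fixed before the limit is taken. We make no claim about fixed nonlinearities, discrete spins or continuous observation. The upper bound in Theorem 4 uses general two-variable couplings between all pairs. The optimal cost within $\mathcal N_A$ remains open, as does the set of stationary states on networks not covered by Theorem 2.

---

# Supplemental Material

Section I proves Propositions 1 and 2 and Theorem 1. Section II proves Theorems 3 and 4. Besides basic elliptic and semigroup theory, we use two standard facts on $\mathbb T^N$.

- **(F1)** The inverse of an invertible second-order elliptic operator with smooth coefficients is a pseudodifferential operator of order $-2$. Pseudodifferential operators of order zero are bounded on $L^q$ for $1<q<\infty$ and on $C^\alpha$ for $0<\alpha<1$ [23].
- **(F2)** A positive solution of $\nabla\cdot(a\nabla h-\beta h)=0$ satisfies $\max h\le C\min h$. The constant depends only on $N$, the ellipticity constant of $a$, and the sup norms of $a$ and $\beta$. The matrix $a$ need not be symmetric [24].

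## I. Derivation of the dynamical results

### A. Proof of Proposition 1

Given a drift $b$ and a corrector $\xi$, put
$$\Phi=\mathrm{id}+\xi,\qquad a=D\Phi\,D\Phi^{\mathsf T},\qquad\beta=b+L_b\xi.$$
For smooth $h$, the chain rule gives
$$L_b(h\circ\Phi)=\sum_{k,l}a_{kl}\,(\partial_k\partial_lh)\circ\Phi+\beta\cdot(\nabla h)\circ\Phi.\tag{S1}$$
By hypothesis, the drifts $b^n$ have correctors with
$$\epsilon_n=\|\xi_n\|_{C^{1,\alpha}}+\|\beta_n-B\|_{C^\alpha}\to0.$$

*Part (a).* Let $\eta$ be any corrector, and set $\zeta_n=\xi_n+\eta\circ\Phi_n$. Since $\eta$ is smooth, $\zeta_n\to\eta$ in $C^{1,\alpha}$. By Eq. (S1),
$$b^n+L_{b^n}\zeta_n=\beta_n+L_{b^n}(\eta\circ\Phi_n)\to B+L_B\eta\quad\text{in }C^\alpha.$$
Thus $\limsup_n d(b^n,B')\le\|\eta\|_{C^{1,\alpha}}+\|B+L_B\eta-B'\|_{C^\alpha}$. Now minimise over $\eta$.

*Part (b): trajectories.* We drop the index $n$; constants do not depend on it. By Itô's formula, $Z_t=\Phi(\mathbf X^b_t)-\mathbf X^B_t$ satisfies
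$$Z_t=\xi(x)+\int_0^t\big[\beta(\mathbf X_s^b)-B(\mathbf X^B_s)\big]ds+\sqrt2\int_0^tD\xi(\mathbf X^b_s)\,d\mathcal W_s.$$
The first integrand has norm at most $C(\epsilon+|Z_s|)$, since $B$ is Lipschitz. The inequalities of Doob and Grönwall give $\mathbb E\sup_{t\le T}|Z_t|^2\le C_T\epsilon^2$. As $|\xi|\le\epsilon$, the first property of emulation follows.

*Part (b): transition densities.* For small $\epsilon$, the map $\Phi$ is a diffeomorphism of $\mathbb T^N$. By Eq. (S1), the process $\Phi(\mathbf X^b)$ has Fokker–Planck operator
$$\tilde Mu=\sum_{k,l}\partial_k\partial_l(\tilde a_{kl}u)-\nabla\cdot(\tilde\beta u),\qquad\tilde a=a\circ\Phi^{-1},\quad\tilde\beta=\beta\circ\Phi^{-1}.$$
Its coefficients satisfy $\|\tilde a-I\|_{C^\alpha}+\|\tilde\beta-B\|_{C^\alpha}\le C\epsilon$.

Let $M=L_B^*$ and $G_\lambda=(\lambda-M)^{-1}$, and mark the corresponding objects for $\tilde M$ with tildes. Suppose $G_\lambda\partial_k$ and $G_\lambda\partial_k\partial_l$ are bounded on one of the spaces $L^q$ or $C^\alpha$. Then $G_\lambda(\tilde M-M)$ has norm $O(\epsilon)$ on that space, and
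$$\tilde G_\lambda=\big[1-G_\lambda(\tilde M-M)\big]^{-1}G_\lambda.\tag{S2}$$
We apply this identity twice.

First, consider the sector $|\arg(\lambda-\lambda_0)|\le3\pi/4$, with $\lambda_0$ large. On it, the operators $\lambda G_\lambda$, $G_\lambda\partial_k$ and $G_\lambda\partial_k\partial_l$ are uniformly bounded on $L^2$. For $B=0$ this is read off from Fourier series. The drift is then absorbed by a Neumann series, because $(\lambda-\Delta)^{-1}\partial_k$ has norm $O(|\lambda|^{-1/2})$. Equation (S2) gives $\|\tilde G_\lambda-G_\lambda\|\le C\epsilon/|\lambda|$ on the sector.

For fixed $t>0$, integration along the boundary of the sector represents
$$\Pi:=(1-M)^{2N}e^{tM}=\frac1{2\pi\mathrm i}\int(1-\lambda)^{2N}e^{\lambda t}G_\lambda\,d\lambda,$$
and likewise $\tilde\Pi$. Hence $\|\tilde\Pi-\Pi\|_{L^2\to L^2}\le C_t\epsilon$.

Second, take $G=G_1$, which exists because $L_B$ is a Markov generator. Define $1/q_j=1-j/(2N)$. By (F1), Sobolev embedding and duality, $G$ is bounded along each arrow of
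$$L^1\to L^{q_1}\to\dots\to L^{q_N}=L^2\to\dots\to L^{q_{2N-1}}\to C^\alpha.$$
By (F1) and Eq. (S2), applied in the target space, $\tilde G-G$ has norm $O(\epsilon)$ along each arrow. Since $e^{tM}=G^N\Pi\,G^N$, and likewise with tildes,
$$\|e^{t\tilde M}-e^{tM}\|_{L^1\to L^\infty}\le C_t\epsilon.$$
This operator norm equals $\sup|\tilde p_t-p^B_t|$. Finally,
$$p^b_t(x,y)=\tilde p_t(\Phi(x),\Phi(y))\det D\Phi(y).$$
Since $p_t^B$ is smooth, $p_t^{b^n}\to p^B_t$ uniformly.

*Part (b): stationary densities.* Stationarity now gives, uniformly in $y$,
$$\rho_{b^n}(y)=\int\rho_{b^n}(x)\,p^B_1(x,y)\,dx+o(1).$$
The integrals form a bounded equicontinuous family. Every subsequential uniform limit is a density invariant under the positive kernel $p^B_1$, and therefore equals $\rho_B$. So $\rho_{b^n}\to\rho_B$ uniformly. Joint densities are finite products of stationary and transition densities, which proves the second property of emulation. ∎

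### B. An averaging identity

Let $F(x,y)\in\mathbb R^N$ be a trigonometric polynomial in $y\in\mathbb T^N$ with smooth coefficients in $x$. Write $\langle\cdot\rangle$ for the average over $y$. Let $K$ annihilate constants and multiply $e^{\mathrm ik\cdot y}$ by $|k|^{-2}$ for $k\ne0$, so that $-\Delta_yKF=F-\langle F\rangle$. Define
$$F^{(1)}=F,\qquad F^{(l+1)}=(F\cdot\nabla_y)KF^{(l)}.$$

*Lemma 1*—Let $2\le r\le5$, and suppose that $\langle F^{(l)}\rangle=0$ for all $l<r$. Then, for every drift $c$,
$$d\big(c+n^{1-1/r}F(x,nx),\ c+\langle F^{(r)}\rangle\big)\to0.$$

*Proof of Lemma 1*—Put $\epsilon=n^{-1/r}$ and $b=c+n\epsilon F(x,nx)$. Choose
$$\xi(x)=\frac1n\sum_{l=1}^r\epsilon^l\,(KF^{(l)})(x,nx).$$
Call a function *negligible* if it is a finite sum of terms $\epsilon^jG(x,nx)$, with $j\ge1$ and $G$ smooth and independent of $n$. Its $C^\alpha$ norm is $O(\epsilon n^\alpha)$, which tends to zero because $\alpha<1/r$.

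Since $1/n=\epsilon^r$, both $\xi$ and $D\xi$ are negligible. Up to negligible terms, and evaluated at $y=nx$,
$$\Delta\xi=-n\sum_{l=1}^r\epsilon^lF^{(l)}+\langle F^{(r)}\rangle,\qquad(b\cdot\nabla)\xi=n\sum_{l=1}^r\epsilon^{l+1}F^{(l+1)}.$$
After adding $b$, the sums telescope and leave $c+\langle F^{(r)}\rangle+\epsilon F^{(r+1)}$. The last term is also negligible. ∎

### C. Proof of Proposition 2

*Relay.* Take $F=U\cos y_v\,e_v+2\sin y_v\,e_w$. Then $\langle F\rangle=0$, $KF=F$, and
$$F^{(2)}=-U^2\cos y_v\sin y_v\,e_v+2U\cos^2y_v\,e_w.$$
Its average is $Ue_w$. Apply Lemma 1 with $r=2$.

*Rectifier.* Take $F=U\cos y_j\,z+(\cos y_v+V\cos2y_v)\,e_v$, which has zero average. Only $y_j$ and $y_v$ occur, and $F_j=0$, so $F\cdot\nabla_y$ acts as $F_v\,\partial_{y_v}$. Only the component $F_v$ depends on $y_v$. Hence $F^{(l)}$ is parallel to $e_v$ for $l\ge2$.

The operator $\partial_{y_v}K$ multiplies $e^{\mathrm i(py_v+qy_j)}$ by $\mathrm i\kappa(p,q)$, where
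$$\kappa(p,q)=\frac{p}{p^2+q^2},\qquad\kappa(0,0)=0.$$
Thus $\langle F_v^{(l)}\rangle$ equals $\mathrm i^{\,l-1}$ times a weighted sum over closed walks of length $l$ from the origin of $\mathbb Z^2$. The allowed steps are:

- vertical steps $(0,\pm1)$, of weight $U/2$;
- horizontal steps $(\pm1,0)$, of weight $1/2$;
- horizontal steps $(\pm2,0)$, of weight $V/2$.

Each of the $l-1$ intermediate positions contributes a further factor $\kappa$.

Negating all steps multiplies a contribution by $(-1)^{l-1}$. The averages therefore vanish for $l=2$ and $l=4$.

A closed walk has an even number of vertical steps. For odd $l$ it thus has an odd number of horizontal steps, and at least three. If it has exactly three, they are a permutation of $\pm(1,1,-2)$. Up to an overall sign, the abscissae after the first and second horizontal steps are then
$$(p,p')=(1,2),\quad(1,-1),\quad\text{or}\quad(-2,-1).\tag{S3}$$
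For $l=3$, the sum is proportional to $\sum1/(pp')=\tfrac12-1+\tfrac12=0$.

For $l=5$, walks without vertical steps contribute a polynomial $Q(V)$. All other walks have two opposite vertical steps, and the product of their step weights is $U^2V/32$. Since $\kappa(0,q)=0$, they contribute only if their first and last steps are horizontal. The three possible positions of the remaining horizontal step give
$$\frac1{pp'(p^2+1)}+\frac1{(p^2+1)(p'^2+1)}+\frac1{pp'(p'^2+1)}.$$
For the pairs in Eq. (S3), this equals $\tfrac9{20}$, $-\tfrac34$ and $\tfrac9{20}$, with sum $\tfrac3{20}$. There are two choices of horizontal sign and two of vertical sign. Therefore
$$\langle F^{(5)}_v\rangle=4\cdot\frac3{20}\cdot\frac{U^2V}{32}+Q(V)=\frac3{160}U^2V+Q(V).$$
Apply Lemma 1 with $r=5$. ∎

### D. Step-by-step proof of Theorem 1

*Necessity.* Let the starting points $x$ and $x'$ agree on $\mathrm{an}(i)$, and use the same noise for both. For $b\in\mathcal N_A$, the coordinates in $\mathrm{an}(i)$ solve a closed system. The two trajectories of unit $i$ therefore coincide. By convergence of trajectories, the same holds for $B$. Subtracting the noise and differentiating at $t=0$ gives $B_i(x)=B_i(x')$.

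*Sufficiency.* For a set $\mathcal S$ of drifts, let
$$\overline{\mathcal S}=\Big\{B:\inf_{b\in\mathcal S}d(b,B)=0\Big\}.$$
By Proposition 1(a), applying this closure twice adds nothing.

Call a field $Z$ *available* if $c+Z\in\overline{c+\mathcal N_A}$ for every drift $c$. Members of $\mathcal N_A$ are available, and two rules hold.

- **Sums.** If $Z$ and $Z'$ are available, so is $Z+Z'$. Indeed, $c+Z+Z'\in\overline{c+Z+\mathcal N_A}$, and each $c+Z+b$ with $b\in\mathcal N_A$ lies in $\overline{c+b+\mathcal N_A}=\overline{c+\mathcal N_A}$.
- **Limits.** If the $Z_n$ are available and $d(c+Z_n,c+Z)\to0$ for every $c$, then $Z$ is available. This covers smooth limits in $C^1$, by taking $\xi=0$.

Say that unit $v$ *reads* a set $S$ if $h(x_S)e_v$ is available for every smooth $h$. Each $v$ reads $\{v\}$. Trigonometric polynomials are dense in $C^1$. To show that $v$ reads $S\cup T$, it therefore suffices to show that all products $h(x_S)V(x_T)e_v$ are available.

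*Step 1: if $j\to v$, then $v$ reads $\{j,v\}$.* Use the rectifier with $U=U(x_j)$, $V=V(x_v)$ and $z_i=A_{ij}/A_{vj}$. The oscillating field in Eq. (6) belongs to $\mathcal N_A$, with
$$g_j=n^{4/5}\,U\cos(nx_j)/A_{vj},\qquad f_v=n^{4/5}(\cos nx_v+V\cos2nx_v).$$
Hence $[\tfrac3{160}U^2V+Q(V)]e_v$ is available. So is $-Q(V)e_v$, and thus so is $\tfrac3{160}U^2Ve_v$. Since $V$ is arbitrary and $4h=(h+1)^2-(h-1)^2$, every product $h(x_j)V(x_v)e_v$ is available.

*Step 2: if $v$ reads $S$ and $T$, with $v\in T$, then $v$ reads $S\cup T$.* We may assume that $S$ contains some $j\ne v$. Use the rectifier with $z=e_v$, $U=U(x_S)$ and $V=V(x_T)$. The oscillating field is a sum of two available fields, and $-Q(V)e_v$ is available. Conclude as in Step 1.

*Step 3: if $v\to w$ and $v$ reads a set $S$ containing $v$, then $w$ reads $S$.* Use the relay with $U=U(x_S)$. The first oscillating term in Eq. (5) is available by assumption, and the second by Step 1. Hence $Ue_w$ is available.

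By Step 2, each unit $v$ reads a largest set $S_v$, which contains $v$. By Step 3, $S_v\subseteq S_w$ whenever $v\to w$. It follows that $\mathrm{an}(i)\subseteq S_i$ for all $i$.

Every $B$ satisfying the condition of the theorem is therefore available. Taking $c=0$ gives drifts $b^n\in\mathcal N_A$ with $d(b^n,B)\to0$. They emulate $B$ by Proposition 1(b). ∎

## II. Derivation of the thermodynamic results

Write $\nu=b-\nabla\log\rho_b$. Then $\sigma=\int\rho_b|\nu|^2$, and
$$\nabla\cdot(\rho_b\nu)=0,\qquad\rho_bL_bu=\nabla\cdot(\rho_b\nabla u)+\rho_b\,\nu\cdot\nabla u.\tag{S4}$$
In particular, $-\int\rho_b\,uL_bu=\int\rho_b|\nabla u|^2$.

### A. Step-by-step proof of Theorem 3

Put $\mu=\rho_b$, $\rho=\rho_B$ and $\epsilon=\sqrt{\mathcal E}\le1$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$. The Cauchy–Schwarz inequality and the bound $|\log t|\le|t-1|/\sqrt t$ give
$$\Big|\int(\mu-\rho)g\Big|\le\epsilon\|g\|,\qquad\int\rho|g|\le2\|g\|,\qquad\int\Big|\log\frac\mu\rho\Big|\le C\epsilon.\tag{S5}$$

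Fix smooth real functions $u$ and $\varphi$. Constants may depend on them and on $B$, but not on $b$. Set
$$f=(1-L_B)u,\qquad\tilde u=R_bf,\qquad e=\tilde u-u.$$
Since $R_Bf=u$, we have $\|e\|\le C\epsilon$. Moreover, $L_b\tilde u=\tilde u-f=L_Bu+e$ and $\|\tilde u\|_\infty\le\|f\|_\infty$. Hence $\|\nabla\tilde u\|^2=-\int\mu\,\tilde uL_b\tilde u\le C$.

Apply Eq. (S4) to $\tilde u$, multiply by $\varphi$, and integrate:
$$\int\mu\varphi\,(L_Bu+e)=-\int\mu\,\nabla\varphi\cdot\nabla\tilde u+\int\mu\varphi\,\nu\cdot\nabla u-\int\mu e\,\nu\cdot\nabla\varphi.\tag{S6}$$
The left side is $\int\rho\varphi L_Bu+O(\epsilon)$. The last term is $O(\epsilon\sqrt\sigma)$.

In the first term on the right, replace $\mu$ by $\rho$ at a cost $O(\epsilon)$. Replacing $\tilde u$ by $u$ then costs $\int e\,\nabla\cdot(\rho\nabla\varphi)$, which is $O(\epsilon)$ by Eq. (S5). This term is therefore $-\int\rho\,\nabla\varphi\cdot\nabla u+O(\epsilon)$.

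In the second term, replace $\mu$ by $\rho$ at a cost $O(\epsilon\sqrt\sigma)$. Write $\nu=b-\nabla\log\rho-\nabla\log(\mu/\rho)$. Integrating the last summand by parts and using Eq. (S5) gives
$$\int\mu\varphi\,\nu\cdot\nabla u=\int\varphi\,(\rho b-\nabla\rho)\cdot\nabla u+O\big(\epsilon(1+\sqrt\sigma)\big).\tag{S7}$$

The main terms on the right of Eq. (S6) add up to $\int\rho\varphi L_bu$. Consequently,
$$\Big|\int\rho\varphi\,(b-B)\cdot\nabla u\Big|\le C\epsilon(1+\sqrt\sigma).$$
By bilinearity, this also holds for complex $u$ and $\varphi$. The choice $u=e^{\mathrm ix_j}$ and $\varphi=e^{-\mathrm ix_j-\mathrm ik\cdot x}/\rho$ gives Eq. (10). ∎

### B. Lower bounds in Theorem 4

A drift is pairwise exactly when $\hat b_j(k)=0$ for every $k$ with at least two nonzero entries outside position $j$. If $B$ is not pairwise, one such coefficient $\hat B_j(k)$ is nonzero. Theorem 3 then gives $\mathcal E\,(1+\sigma)\ge c'>0$ for all pairwise $b$ with $\mathcal E\le1$. This proves the lower bound for small $\delta$.

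Now let $\rho=\rho_B$ have the form (7), and let $\epsilon^2\le1$ denote only the first term of Eq. (9). Equations (S5) and (S7) used only this term. Take $\varphi=1$ and $u=\rho$ in Eq. (S7). Its left side vanishes by Eq. (S4).

Every Fourier mode of $\nabla\rho^2$ involves all $N\ge3$ coordinates, so $\int\rho\,b\cdot\nabla\rho=0$ for pairwise $b$. We are left with
$$0<\int|\nabla\rho|^2\le C\epsilon(1+\sqrt\sigma),$$
which gives the same lower bound.

### C. Upper bound in Theorem 4

For each $0<\delta\le1$ we construct a pairwise drift with $\mathcal E\le C\delta$ and $\sigma\le C/\delta$. Rescaling $\delta$ then proves the theorem. Constants depend only on $B$ unless stated otherwise. Unit indices are taken modulo $N$.

*Step 1: construction.* Each component of $B$ has an expansion
$$B_w=\sum_mc_{wm}\prod_{j=1}^Nh_{wmj}(x_j),\qquad1\le h_{wmj}\le3,\qquad\sum_m|c_{wm}|\le\Lambda,$$
with smooth factors. To obtain it, expand $B_w$ in its absolutely convergent series of products of sines and cosines. Then write each factor $\tau$ as $(2+\tau)-2$ and multiply out. Keep finitely many nonzero terms, with uniform error at most $\delta$.

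For each $w$, choose disjoint arcs $I_{wm}\subset\mathbb T$ of measure $\delta|c_{wm}|/\Lambda$. Let $0\le\theta_{wm}\le1$ be smooth, supported in $I_{wm}$, and equal to $1$ on all but a fraction $\delta$ of that arc. With $v=w+1$, define
$$\phi_v(x,y_v)=\sum_m\theta_{wm}(y_v)\sum_j\log h_{wmj}(x_j),\qquad s_w(y)=\frac\Lambda\delta\sum_m\operatorname{sign}(c_{wm})\,\theta_{wm}(y_v).$$
Uniformly in $x$, these functions satisfy
$$0\le\phi_v\le N\log3,\qquad\langle e^{\pm\phi_v}\rangle=1+O(\delta),\qquad\langle s_we^{\phi_{w+1}}\rangle=B_w+O(\delta).\tag{S8}$$

Put $\phi=\sum_v\phi_v$ and
$$b(x)=\nabla\big[\phi(x,nx)\big]+s(nx).\tag{S9}$$
This drift is pairwise, since each term of $\phi(x,nx)$ involves at most two coordinates and $s_w$ involves one. The function $\phi(x,nx)$ vanishes outside a set of measure at most $N\delta$. Also, $\int|s(nx)|^2\le C/\delta$.

*Step 2: a uniformly elliptic form of the generator.* For each $x$, let $\psi(x,\cdot)$ be the mean-zero periodic solution of
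$$\nabla_y\cdot J=0,\qquad J=e^\phi(s-\nabla_y\psi).$$
It is smooth in both variables.

Since $J$ is divergence-free, the average of $J_w$ over the variables other than $y_w$ does not depend on $y_w$. Since $e^{\phi-\phi_w}$ does not depend on $y_w$ either,
$$\langle J_w\rangle\langle e^{-\phi_w}\rangle=\langle e^{-\phi_w}J_w\rangle=\langle e^{\phi-\phi_w}s_w\rangle=\langle s_we^{\phi_{w+1}}\rangle\prod_{j\ne w,w+1}\langle e^{\phi_j}\rangle.$$
Equation (S8) gives $\langle J\rangle=B+O(\delta)$.

The antisymmetric matrix $\Theta_{jk}=K(\partial_{y_k}J_j-\partial_{y_j}J_k)$ satisfies $\sum_j\partial_{y_j}\Theta_{jk}=J_k-\langle J_k\rangle$. Evaluating at $y=nx$, set
$$\omega=e^{\phi+\psi/n},\qquad a=\omega I+\Theta/n.$$
Then $\omega(b-\nabla\log\omega)=J+O(1/n)$, and therefore
$$\omega L_bu=\nabla\cdot(a\nabla u)+\beta\cdot\nabla u,\qquad\beta=\langle J\rangle+O(1/n).\tag{S10}$$
The constants in $O(1/n)$ depend on $\delta$. Fix $n$ so large that these errors, $\psi/n$ and $\Theta/n$ are all at most $\delta$.

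The symmetric part of $a$ is $\omega I$. With constants independent of $\delta$, we now have
$$\begin{gathered}C^{-1}\le\omega\le C,\qquad\|a\|_\infty+\|\beta\|_\infty\le C,\\ \|\omega-1\|_2+\|a-I\|_2+\|\beta-B\|_2\le C\sqrt\delta.\end{gathered}\tag{S11}$$
By Eq. (S10), the function $h=\rho_b/\omega$ solves $\nabla\cdot(a^{\mathsf T}\nabla h-\beta h)=0$. Fact (F2) and normalisation give
$$C^{-1}\le\rho_b\le C.\tag{S12}$$

*Step 3: entropy production.* By Eq. (S9), $\nu-s(nx)$ is a gradient. By Eq. (S4), $\nu$ is orthogonal to gradients in $L^2(\rho_b)$. Hence
$$\sigma\le\int\rho_b\,|s(nx)|^2\le C/\delta.$$

*Step 4: stationary error.* Define
$$[u,\varphi]_b=-\int\varphi\,\omega L_bu=\int(\nabla\varphi\cdot a\nabla u-\varphi\,\beta\cdot\nabla u),\qquad[u,\varphi]_B=-\int\varphi\,L_Bu.$$
Equation (S11) implies
$$\big|[u,\varphi]_b-[u,\varphi]_B\big|\le C\sqrt\delta\,\min\big\{\|\nabla u\|_2\|\varphi\|_{C^1},\ \|u\|_{C^1}\|\varphi\|_{H^1}\big\}.\tag{S13}$$

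Let $\bar\rho=\omega\rho_B/\int\omega\rho_B$, so that $\|\bar\rho-\rho_B\|_2\le C\sqrt\delta$. Put $g=\bar\rho-\rho_b$, and solve $-L_bu=g-\int\rho_bg$. The identity following Eq. (S4), together with Eq. (S12) and the Poincaré inequality, gives $\|\nabla u\|_2\le C\|g\|_2$.

Stationarity of $\rho_B$ means $[u,\rho_B]_B=0$. By Eq. (S13),
$$\|g\|_2^2=-\int\bar\rho\,L_bu=\frac{[u,\rho_B]_b}{\int\omega\rho_B}\le C\sqrt\delta\,\|g\|_2.$$
Thus $\|\rho_b-\rho_B\|_2\le C\sqrt\delta$. By Eq. (S12), the first term of $\mathcal E$ is at most $C\delta$.

*Step 5: forecast error.* Let $\|\nabla f\|_\infty\le1$. Constants cancel in $R_bf-R_Bf$, so we may assume $\|f\|_\infty\le C$. Put $u=R_Bf$. Elliptic regularity gives $\|u\|_{C^1}+\|L_Bu\|_\infty\le C$.

Set $r=(L_b-L_B)u$. For every smooth $\varphi$, Eqs. (S11) and (S13) give
$$\Big|\int\varphi\,\omega r\Big|=\Big|[u,\varphi]_B-[u,\varphi]_b+\int\varphi(1-\omega)L_Bu\Big|\le C\sqrt\delta\,\|\varphi\|_{H^1}.$$
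By Eq. (S11), there is $\lambda\ge1$, independent of $\delta$, such that
$$[z,z]_b+\lambda\int\omega z^2\ge C^{-1}\|z\|_{H^1}^2\quad\text{for all }z.$$
For $z=(\lambda-L_b)^{-1}r$, the left side equals $\int z\,\omega r$. Hence $\|z\|_{H^1}\le C\sqrt\delta$.

Finally,
$$R_bf-R_Bf=R_br=z+(\lambda-1)R_bz.$$
Since $R_b$ is a contraction on $L^2(\rho_b)$, the second term of $\mathcal E$ is also at most $C\delta$. This completes the proof of Theorem 4. ∎
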